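# Parallel Partial Hessian Methods for Convex Optimization: Linear Speedup Beyond the Deterministic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of concurrent evaluations are needed to minimize a convex function of $n$ variables with an $M$-Lipschitz Hessian. In each round, each of $p\le n$ processors supplies one exact gradient and one exact Hessian-vector product. Let $m=n/p$ and $\kappa=MR^3/\epsilon\ge1$, where $R$ bounds the initial distance to a minimizer and $\epsilon$ is the required accuracy. We give a randomized method that needs
$$m+m^{1/11}\kappa^{3/11}+\kappa^{2/7}$$
rounds, up to logarithmic factors. In particular, $\kappa^{3/10}$ rounds and $n+\kappa^{3/10}$ evaluations in total suffice, again up to logarithms. We then prove lower bounds, valid when $n$ exceeds a constant multiple of $\kappa\log n$ and polynomially ill-conditioned problems are admitted. Every deterministic method needs order $m+m^{1/7}\kappa^{2/7}$ rounds, however it selects its points and directions. Up to logarithms, the randomized method is optimal among all methods for $m\le\kappa^{1/7}$ and for $m\ge\kappa^{3/10}$, and within a factor $\kappa^{1/77}$ of optimal in between.

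## 1. Introduction

This paper is about the use of parallel processors for the problem
$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x),\tag{1.1}$$
where $f$ is smooth and convex, and evaluating its derivatives is the dominant expense. We are interested in machines that can evaluate more than a gradient, but less than a Hessian, in one concurrent step.

Byrd, Schnabel, and Shultz [1988] developed quasi-Newton methods for this situation. They assigned spare processors to columns of the Hessian and observed substantial savings. Their analysis shows that the extra columns preserve the convergence of the BFGS method. They left open whether the columns can be proved to help, and whether the directions could be chosen better. Behind both questions is a more basic one: what speedup can $p$ processors deliver, and how much of the Hessian must be evaluated to obtain it? We address this question for worst-case global convergence.

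Let $m=n/p$, the number of rounds taken by one full Hessian. Let $\kappa=MR^3/\epsilon$, where $M$ is the Lipschitz constant of the Hessian, $R$ bounds the distance to a minimizer, and $\epsilon$ is the accuracy in function value. With a full Hessian in every round, the optimal number of rounds in high dimension is of order $\kappa^{2/7}$ (Monteiro and Svaiter [2013], Arjevani, Shamir, and Shiff [2019], Carmon et al. [2022], Kovalev and Gasnikov [2022]). At the other extreme, cutting plane methods use only about $n$ gradients, but use them one after another (see e.g. Lee, Sidford, and Wong [2015]). Block quasi-Newton methods have local superlinear rates (Gao and Goldfarb [2018], Liu, Chen, and Luo [2023]). Global bounds for sequential quasi-Newton methods are given by Mokhtari and Patitucci [2026].

The work closest to ours concerns *lazy* Newton methods, which evaluate a full Hessian once every $m$ iterations (Doikov, Chayti, and Jaggi [2023], Chen et al. [2026]). Zhang et al. [2026] showed that the complexity of such methods is
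$$m+m^{1/7}\kappa^{2/7}\tag{1.2}$$
up to logarithms. To our knowledge, (1.2) is also the best previous bound on the number of rounds with $p$ processors in high dimension. It gives linear speedup until the number of rounds falls to $\kappa^{1/3}$. Beyond that point the speedup is only $p^{1/7}$.

We show that no deterministic use of partial Hessian information improves on (1.2), and that a randomized use does. Table 1.1 summarizes the results.

**Table 1.1 -- Number of Rounds, Omitting Logarithms** (lower bounds under Assumptions 4.1)

| Range of $m=n/p$ | Best deterministic method | New randomized method | Lower bound, all methods |
|---|---|---|---|
| $1\le m\le\kappa^{1/7}$ | $m^{1/7}\kappa^{2/7}$ | $\kappa^{2/7}$ | $\kappa^{2/7}$ |
| $\kappa^{1/7}\le m\le\kappa^{3/10}$ | $m^{1/7}\kappa^{2/7}$ | $m^{1/11}\kappa^{3/11}$ | $m+\kappa^{2/7}$ |
| $\kappa^{3/10}\le m\le\kappa^{1/3}$ | $m^{1/7}\kappa^{2/7}$ | $m$ | $m$ |
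| $\kappa^{1/3}\le m$ | $m$ | $m$ | $m$ |

Thus linear speedup continues down to $\kappa^{3/10}$ rounds. At that point the entire computation uses only as many Hessian-vector products as a polylogarithmic number of Hessians. A deterministic method needs about $\kappa^{1/5}$ times as many processors to finish in the same time.

In Section 2 we define the model and prove two inequalities that connect the Hessian at one point with the behavior of a convex function far away. Section 3 contains the main contribution, the new method and its analysis. In Section 4 we prove the lower bounds. Section 5 summarizes the results and states what remains open.

## 2. Partial Hessian Information and Convexity

### 2.1 The Computational Model

In one *round*, each of $p\le n$ processors receives a point $x$ and a direction $u$, and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)u$. Different processors may use different points. All points and directions of a round are chosen before any of its results are seen. As in the analysis of Byrd, Schnabel, and Shultz [1988], the derivative information is exact. We count only evaluations. The remaining work of our method is a polynomial amount of dense linear algebra.

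**Assumptions 2.1.**

(1) $f$ is convex and twice differentiable on $\mathbf R^n$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

(2) $f$ has a minimizer $x_*$ within distance $R$ of the starting point.

(3) The Hessian at the starting point has norm at most $L$.

(4) The numbers $M,R,L,\epsilon$ are known, and $\kappa=MR^3/\epsilon\ge1$.

An *$\epsilon$-solution* is a point with $f(x)-f_*\le\epsilon$, where $f_*=f(x_*)$. Given a failure probability $\eta\in(0,1)$, set
$$J=\lceil c_0\log(2+n+\kappa+LR^2/\epsilon+1/\eta)\rceil,\tag{2.1}$$
where $c_0$ is a sufficiently large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides a fixed power of $J$. The constant $L$ enters our upper bounds only through $J$.

We write $\|v\|_A^2=v^TAv$ and
$$D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)\ge0 .$$
For $H\succeq0$ and a matrix $Y$ of directions, let
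$$H[Y]=HY(Y^THY)^{+}Y^TH .$$
This is the Nyström approximation to $H$. It is also the term that a multiple secant BFGS update adds to the current matrix. It requires only the products $HY$, and it satisfies
$$0\preceq H[Y]\preceq H,\qquad Y^TH[Y]Y=Y^THY,\qquad v^T(H-H[Y])v=\min_{s\in\operatorname{range}Y}\|v-s\|_H^2 .\tag{2.2}$$

### 2.2 What One Hessian Says About Distant Points

The first lemma shows that large curvature, measured on a subspace at one point, gives a lower bound on $f$ at all distances. Unlike Taylor's formula, it has no additive cubic error. This is what will allow old Hessian information to be kept.

**Lemma 2.1.** Suppose that Assumption 2.1(1) holds. Let $H=\nabla^2f(y)$, and let $Y$ have full column rank with $Y^THY\succeq hY^TY$, where $h>0$. Then for every $v$,
$$v^TH[Y]v\le4\Big(1+\frac{M\|v\|}{h}\Big)D(y+v,y).$$

**Proof.** Let $s_0=Y(Y^THY)^{-1}Y^THv$ and $e=v^TH[Y]v$. Then
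$$e=s_0^THv=s_0^THs_0\ge h\|s_0\|^2 .$$
Put $\beta=\frac12(1+M\|v\|/h)^{-1}$ and $s=\beta s_0$. The function $g(\cdot)=D(y+\cdot\,,y)$ is convex and nonnegative, and $\|\nabla g(s)-Hs\|\le\frac M2\|s\|^2$.

If $\|s\|\le\|v\|$, then
$$g(v)\ge\nabla g(s)^T(v-s)\ge\beta e-\beta^2e-M\|s\|^2\|v\|\ge\beta e-\beta^2e\Big(1+\frac{M\|v\|}h\Big)=\frac{\beta e}2,$$
which is the assertion.

If $\|s\|>\|v\|$, then $e\ge h\|v\|^2/\beta^2\ge M\|v\|^3$. Taylor's formula and (2.2) give $g(v)\ge e/2-M\|v\|^3/6\ge e/3$. □

The second lemma gives a bound in the opposite direction. Large new curvature cannot appear well inside a segment on which $f$ is nearly linear.

**Lemma 2.2.** Suppose that Assumption 2.1(1) holds. Let $u=\lambda a+(1-\lambda)b$ with $0<\lambda\le1$, and let $\Gamma=\lambda f(a)+(1-\lambda)f(b)-f(u)$. Then
$$\nabla^2f(u)\preceq\lambda^{-1}\nabla^2f(a)+3\lambda^{-2}(M^2\Gamma)^{1/3}I .$$

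**Proof.** By convexity, $f(u\pm\lambda s)\le\lambda f(a\pm s)+(1-\lambda)f(b)$ for every $s$. Adding the two inequalities gives
$$f(u+\lambda s)+f(u-\lambda s)-2f(u)\le2\Gamma+\lambda\big(f(a+s)+f(a-s)-2f(a)\big).$$
Expand both sides by Taylor's formula and divide by $\lambda^2$ to obtain
$$s^T\nabla^2f(u)s\le\lambda^{-1}s^T\nabla^2f(a)s+\lambda^{-2}\big(2\Gamma+\tfrac23M\|s\|^3\big).$$
Now take $\|s\|=(\Gamma/M)^{1/3}$, or let $\|s\|\to0$ if $\Gamma=0$. □

## 3. A Parallel Method That Accumulates Part of the Hessian

### 3.1 The Algorithm

The method maintains a positive definite matrix $P_k$ that defines its metric. At each iteration it measures only those directions in which the Hessian is large relative to $P_k$. It uses them at full weight to precondition the current step, and it adds them with a small weight to $P_k$.

Lemma 2.1 will show that the enlarged metric does not slow convergence. Each direction that is kept increases $\det P_k$, and this limits the total number of directions. Determinant arguments of this kind appear in Hazan, Agarwal, and Kale [2007] for exp-concave functions and in Dunagan and Harvey [2007] for linear systems.

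The directions are found by randomized subspace iteration and Nyström approximation, both standard (Halko, Martinsson, and Tropp [2011], Frangella, Tropp, and Udell [2023]).

---

**Algorithm 3.1 -- Measuring the Large Part of a Hessian**

Given $H\succeq0$ (through products) and $\Lambda\succ0$. Let $A=\Lambda^{-1/2}H\Lambda^{-1/2}$ and $K:=0$.

For $b=1,2,4,\dots$:

1. If $b\ge n$, evaluate $E:=H$ and return $E,K$.
2. Draw an $n\times b$ standard Gaussian matrix $\Omega$. Let $Z$ be an orthonormal basis for the range of $A^J\Omega$.
3. Set $Y:=\Lambda^{-1/2}Z$ and $E:=H[Y]$.
4. If $Z$ has $b$ columns and $Y^THY\succeq\frac14I$, set $K:=E$. Otherwise return $E,K$.

---

The method runs in $J$ phases, each of which halves a bound on the error. Scale the variables so that $R=1$. In phase $j=0,\dots,J-1$, divide the original objective by $2^{J-j}\epsilon$, and again call the result $f$. Its Hessian is $\kappa$-Lipschitz. On the ball $\mathcal B=\{x:\|x-x_*\|\le3\}$, the Hessian has norm at most $\bar L=LR^2/\epsilon+4\kappa$. We will show that each phase starts from a point $x_0$ with
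$$f(x_0)-f_*\le1,\qquad\|x_0-x_*\|^2\le5 .\tag{3.1}$$

There is one free parameter, $T\in[\kappa^{2/7},\kappa^{1/3}]$. Set $N=16JT$ and $B=4J\kappa^2/T^6$, so that
$$4J\le B\le N/4,\qquad\kappa^2\le BN^6 .\tag{3.2}$$
Also set
$$\theta=\frac1B,\qquad\bar k=\lceil8JB\rceil,\qquad\tau=\frac1{3\bar k},\qquad\gamma=\frac{\theta^2}{192(1+24\kappa\theta/N^2)} .$$

The outer iteration is based on the contracting proximal method of Doikov and Nesterov [2020]. We replace its single steplength by several trial steplengths with geometrically decreasing weights. Each trial point then controls, through Lemma 2.2, the Hessian at the preceding one. The steplengths and weights are
$$t_0=1/N,\quad\omega_0=1/4,\qquad t_i=i\theta,\quad\omega_i=\bar\omega\,2^{-i}\quad(1\le i\le J),$$
where $\bar\omega$ is determined by
$$\sum_{i=0}^J\omega_it_i=\bar\theta:=\frac{\theta-t_0}{1-t_0}.\tag{3.3}$$
Since $t_0\le\theta/4$, we have $\frac34\theta\le\bar\theta\le\theta$. Since $\frac{13}8\le\sum_{i=1}^J i2^{-i}\le2$, we have $\frac13\le\bar\omega\le\frac23$. Consequently
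$$\sum_i\omega_i\le1,\qquad\omega_i\le2\omega_{i+1}\ \ (i<J),\qquad\omega_1\ge\tfrac16,\qquad\omega_2\ge\tfrac1{12},\qquad t_i\le\tfrac14 .\tag{3.4}$$

---

**Algorithm 3.2 -- One Phase of the Partial Hessian Method**

Given $x_0$. Set $z_0:=x_0$ and $P_{-1}:=P_0:=J\cdot I$.

At iteration $k=0,\dots,\bar k-1$:

1. { measure part of the Hessian } Set $y_k:=x_k+t_0(z_k-x_k)$. Apply Algorithm 3.1 to $H_k=\nabla^2f(y_k)$ and $\Lambda=N^2P_{k-1}$, obtaining $E_k,K_k$.

2. { update the metric } If $k\ge1$, set $P_k:=P_{k-1}+\gamma K_k$.

3. { solve the subproblem } Let $u_i(w)=x_k+t_i(w-x_k)$ and
$$\Psi_k(w)=\sum_{i=0}^J\omega_if(u_i(w))+\tfrac12\|w-z_k\|_{P_k}^2 .$$
Find $z_{k+1}$ with $\|\nabla\Psi_k(z_{k+1})\|\le\tau$ by the procedure of Section 3.4, using the preconditioner $Q_k=P_k+E_k/N^2$.

4. { take the step } Set $x_{k+1}:=x_k+\bar\theta(z_{k+1}-x_k)$.

Return the average of $x_0,\dots,x_{\bar k-1}$.

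---

The purpose of (3.3) is the identity $\bar\theta+t_0(1-\bar\theta)=\theta$. It gives
$$y_{k+1}=x_k+\theta(z_{k+1}-x_k)=u_1(z_{k+1}).\tag{3.5}$$
Thus each Hessian after the first is measured at a trial point of the previous iteration.

### 3.2 Convergence Properties

Define
$$S_k(w)=\sum_{i=0}^J\omega_i\big[(1-t_i)D(x_k,u_i(w))+t_iD(x_*,u_i(w))\big]+\tfrac12\|w-z_k\|_{P_k}^2,$$
and let $S_k=S_k(z_{k+1})$. This nonnegative quantity is the slack in the convergence inequality below. It will pay both for the growth of the metric and for the subproblems.

We also use the restriction of $f$ to the search line, $\phi_k(t)=f(x_k+t(z_{k+1}-x_k))$, and the nondecreasing function
$$d_k(t)=D\big(x_k,\,x_k+t(z_{k+1}-x_k)\big)=\int_0^ts\,\phi_k''(s)\,ds .\tag{3.6}$$

**Lemma 3.1.** Suppose that (3.1) holds. Then all $x_k$ and $z_k$ lie in $\mathcal B$, all $f(x_k)-f_*$ are at most $3J$, and $\sum_kS_k\le6J$. The output $\bar x$ satisfies
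$$f(\bar x)-f_*\le\tfrac12,\qquad\|\bar x-x_*\|^2\le\|x_0-x_*\|^2+4/J .$$

**Proof.** Let $V_k=f(x_k)-f_*+\frac12\|z_k-x_*\|_{P_k}^2$, with $P_{\bar k}=P_{\bar k-1}$. By (3.1), $V_0+1\le3J$. We prove by induction that the iterates lie in $\mathcal B$ and that
$$V_{k+1}\le V_k-\bar\theta(f(x_k)-f_*)-\tfrac12S_k+3\tau .\tag{3.7}$$
At iteration $k$, the induction hypothesis gives $V_k\le V_0+1\le3J$.

Write $w=z_{k+1}$ and $u_i=u_i(w)$. By the definition of $D$,
$$(1-t_i)f(x_k)+t_if_*=f(u_i)+t_i\nabla f(u_i)^T(x_*-w)+(1-t_i)D(x_k,u_i)+t_iD(x_*,u_i).$$
Multiply by $\omega_i$, sum over $i$, and substitute
$$\sum_i\omega_it_i\nabla f(u_i)=\nabla\Psi_k(w)-P_k(w-z_k).$$
By (3.3), (3.4) and Jensen's inequality,
$$f(x_{k+1})-f(x_k)\le\sum_i\omega_i\big(f(u_i)-f(x_k)\big).\tag{3.8}$$
Combining these relations with
$$2(w-z_k)^TP_k(x_*-w)=\|z_k-x_*\|_{P_k}^2-\|w-x_*\|_{P_k}^2-\|w-z_k\|_{P_k}^2$$
yields
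$$f(x_{k+1})-f_*+\tfrac12\|w-x_*\|_{P_k}^2\le V_k-\bar\theta(f(x_k)-f_*)-S_k+\tau\|w-x_*\|.\tag{3.9}$$
In particular $\frac J2\|w-x_*\|^2\le3J+\tau\|w-x_*\|$, so $w\in\mathcal B$. Hence $x_{k+1}$ and $y=y_{k+1}$ also lie in $\mathcal B$.

It remains to account for the change of metric when $K=K_{k+1}\ne0$. In that case $K=H_{k+1}[Y]$, where step 4 of Algorithm 3.1 guarantees
$$Y^TH_{k+1}Y\succeq\tfrac14I=\tfrac14N^2Y^TP_kY\succeq\tfrac14N^2Y^TY .\tag{3.10}$$
Apply Lemma 2.1 at $y$ to the vectors $\theta(w-y)$ and $\theta(x_*-y)$, both of length at most $6\theta$. With $a=4(1+24\kappa\theta/N^2)$, and using the convexity of $D(\cdot,y)$, we obtain
$$\theta^2\|w-x_*\|_K^2\le2a\big[D(y+\theta(w-y),y)+\theta D(x_*,y)\big].$$
By (3.5), $y=u_1$. With $t=2\theta-\theta^2$, the first term in brackets is
$$\int_\theta^t(t-s)\phi_k''(s)\,ds\le d_k(2\theta)=D(x_k,u_2).$$
By (3.4), the bracket is therefore at most $24S_k$. Since $\gamma=\theta^2/(48a)$,
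$$\tfrac\gamma2\|w-x_*\|_K^2\le\tfrac12S_k .$$
Adding this to (3.9) proves (3.7).

Summing (3.7) gives $\bar\theta\sum_k(f(x_k)-f_*)+\frac12\sum_kS_k\le3J$. Since $\bar\theta\bar k\ge6J$, we get $f(\bar x)-f_*\le\frac12$. Finally,
$$\|z_k-x_*\|^2\le2(V_0+1)/J\le\|x_0-x_*\|^2+4/J,$$
and $\bar x$ is a convex combination of the $z_k$. □

The initial error of the original problem is at most $(L+MR)R^2/2\le2^J\epsilon$. Hence (3.1) holds in the first phase, with $\|x_0-x_*\|\le1$. By Lemma 3.1 it holds in all $J$ phases, and the last phase returns an $\epsilon$-solution.

### 3.3 The Cost of the Hessian Information

A *batch* is a set of evaluations that could be made concurrently if enough processors were available.

**Lemma 3.2.** Algorithm 3.1 uses $\tilde O(1+\operatorname{rank}K)$ products in $\tilde O(1)$ batches. With probability at least $1-2Jn^22^{-J/2}$, its output satisfies
$$E\preceq H\preceq E+4\Lambda .\tag{3.11}$$

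**Proof.** There are at most $J$ trials, and each uses at most $J+1$ batches of at most $b$ products. The last value of $b$ is $\max\{1,2\operatorname{rank}K\}$. This proves the first assertion.

For the second, consider a trial with $b<n$. Work in an eigenbasis of $A$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Let $\Omega_1$ be the first $b$ rows of $\Omega$, and $\Omega_2$ the rest.

For $t\ge1$, Markov's inequality gives $\|\Omega_2\|\le nt$ except with probability $t^{-2}$. The reciprocal of the norm of each row of $\Omega_1^{-1}$ is distributed as the absolute value of a standard normal variable. Hence $\|\Omega_1^{-1}\|\le\sqrt n\,t$ except with probability $n/t$. Taking $t=2^{J/2}/n$, we have
$$\|\Omega_2\Omega_1^{-1}\|\le2^J\tag{3.12}$$
except with probability $2n^22^{-J/2}$. Assume that (3.12) holds in every trial.

Suppose that $\sigma_b\ge1$, and let $s=A^J\Omega c$. The first $b$ coordinates of $s$ have norm at least $\|\Omega_1c\|$. The coordinates with $\sigma_i<\frac12$ have norm at most $2^{-J}\|\Omega_2c\|\le\|\Omega_1c\|$. Thus $A^J\Omega$ has rank $b$ and $s^TAs\ge\frac14\|s\|^2$, so the test in step 4 is passed.

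Consequently $\sigma_b<1$ if the algorithm returns at step 4. Given $v$, let $v'$ consist of its coordinates with $\sigma_i\ge2$, all of which are among the first $b$. Choose $c$ so that $s=A^J\Omega c$ agrees with $v'$ in the first $b$ coordinates. Then $\|\Omega_1c\|\le2^{-J}\|v'\|$, so by (3.12) the remaining coordinates of $s$ have norm at most $\|v'\|$. Therefore $v-s$ is supported where $\sigma_i<2$ and has norm at most $\sqrt2\|v\|$. This gives $\|v-s\|_A^2\le4\|v\|^2$.

By (2.2), $A\preceq A[Z]+4I$. Multiplying on both sides by $\Lambda^{1/2}$ proves (3.11). □

By (2.1), with probability at least $1-\eta$ the inequality (3.11) holds in all $J\bar k$ calls of Algorithm 3.1. We assume this from now on.

**Lemma 3.3.** In each phase, $\sum_k\operatorname{rank}K_k=\tilde O\big(n(1+\kappa^3/T^{10})\big)$.

**Proof.** The term $k=0$ is at most $n$. For $k\ge1$, (2.2) and (3.10) show that $K_k\succeq\frac14N^2P_{k-1}$ as quadratic forms on a subspace of dimension $\operatorname{rank}K_k$. By the Courant-Fischer theorem,
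$$\det P_k\ge(1+\gamma N^2/4)^{\operatorname{rank}K_k}\det P_{k-1}.$$
On the other hand $K_k\preceq H_k\preceq\bar LI$, so $P_k\preceq(1+\bar k\bar L)P_0$. Hence
$$\sum_{k\ge1}\operatorname{rank}K_k\le\frac{n\log(1+\bar k\bar L)}{\log(1+\gamma N^2/4)}=\tilde O\Big(n+\frac n{\gamma N^2}\Big).$$
Finally, $1/(\gamma N^2)=O(B^2/N^2+\kappa B/N^4)=\tilde O(1+\kappa^3/T^{10})$. □

### 3.4 The Cost of the Subproblems

We minimize $\Psi=\Psi_k$ by the accelerated gradient method of Nesterov [2004], in the norm defined by $Q=Q_k$. Given $0<\alpha\le\beta$, let $q=\sqrt{\alpha/\beta}$. Starting from $w=v$, the method repeats
$$\xi=\frac{w+qv}{1+q},\qquad w^+=\xi-\frac1\beta Q^{-1}\nabla\Psi(\xi),\qquad v^+=(1-q)v+q\xi-\frac q\alpha Q^{-1}\nabla\Psi(\xi).\tag{3.13}$$
We need its usual convergence estimate under hypotheses on a level set only.

**Lemma 3.4.** Let $\Psi$ be convex and twice continuously differentiable, with minimum $\Psi_*$ at $w_*$. Suppose that $\alpha Q\preceq\nabla^2\Psi\preceq\beta Q$ on $\mathcal L=\{\Psi\le\Psi_*+9G\}$, where $G>0$, and that $\Psi\le\Psi_*+G$ at the starting point. Then after $t$ steps of (3.13),
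$$\|\nabla\Psi(w)\|_{Q^{-1}}^2\le4\beta G(1-q)^t .$$

**Proof.** Change variables so that $Q=I$. From any point of $\mathcal L$, the function decreases along the step $-\nabla\Psi/\beta$. The step therefore remains in $\mathcal L$ and reduces $\Psi$ by at least $\|\nabla\Psi\|^2/(2\beta)$. Hence $\|\nabla\Psi\|^2\le2\beta(\Psi-\Psi_*)$ on $\mathcal L$, and $\sqrt{\Psi-\Psi_*}$ is $\sqrt{\beta/2}$-Lipschitz there.

Let $\Phi=\Psi(w)-\Psi_*+\frac\alpha2\|v-w_*\|^2$. Initially $\Phi\le2G$. Whenever $\Phi\le2G$, the point $\bar\xi=(w+qw_*)/(1+q)$ satisfies $\Psi(\bar\xi)-\Psi_*\le2G$ and $\frac\beta2\|\xi-\bar\xi\|^2\le2G$. By the Lipschitz bound, $\Psi-\Psi_*$ cannot exceed $8G$ on the segment from $\bar\xi$ to $\xi$. Thus $\xi\in\mathcal L$.

With $g=\nabla\Psi(\xi)$, expanding $\|v^+-w_*\|^2$ and using the descent estimate gives
$$\Phi^+\le\Psi(\xi)-\Psi_*+q\big[g^T(w_*-\xi)+\tfrac\alpha2\|\xi-w_*\|^2\big]+(1-q)\big[g^T(w-\xi)+\tfrac\alpha2\|v-w_*\|^2\big].$$
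By strong convexity on $\mathcal L$, the right side is at most $(1-q)\Phi$. The result follows by induction. □

Step 3 of Algorithm 3.2 is carried out as follows. Let $c_1$ be a sufficiently large absolute constant. For $\nu=1,2,4,\dots$, run (3.13) from $z_k$ with
$$\alpha=\frac1{c_1\sqrt\nu},\qquad\beta=c_1J^5(N/B)^2\sqrt\nu,\tag{3.14}$$
for $\lceil c_1q^{-1}(J+\log\nu)\rceil$ steps. Stop at the first run whose final point satisfies $\|\nabla\Psi_k\|\le\tau$. Let $G_k=\Psi_k(z_k)-\min\Psi_k$ denote the initial error in the subproblem.

**Lemma 3.5.** This procedure terminates, and it uses
$$\tilde O\Big(\frac NB\big(1+B(S_k+G_k)\big)\Big)$$
gradient evaluations.

**Proof.** Let $\hat w$ be any point with $\|\nabla\Psi_k(\hat w)\|\le\tau$. We claim that the run with parameter $\nu$ succeeds whenever
$$\nu\ge1+B\big(S_k(\hat w)+G_k\big).\tag{3.15}$$
To prove this we verify the hypotheses of Lemma 3.4 with $G=\nu/B$.

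Let $w\in\mathcal L$, and write $u_i=u_i(w)$ and $\hat u_i=u_i(\hat w)$. Put
$$\Delta=\Psi_k(w)-\Psi_k(\hat w)-\nabla\Psi_k(\hat w)^T(w-\hat w)=\sum_i\omega_iD(u_i,\hat u_i)+\tfrac12\|w-\hat w\|_{P_k}^2 .$$
Since $\tau\|w-\hat w\|\le\tau^2+\Delta/2$, we have $\Delta\le2(9G+\tau^2)\le20G$. Also $S_k(\hat w)\le G$. It follows that $\|w-z_k\|=O(\sqrt G)$. Now $u_0-y_k=(w-z_k)/N$, so (3.2) gives
$$\|\nabla^2f(u_0)-H_k\|\le cN^2\sqrt\nu\tag{3.16}$$
for an absolute constant $c\ge1$.

We first bound $\nabla^2\Psi_k(w)$ from below. Since $\nabla^2f(u_0)\succeq0$, (3.16) implies
$$\nabla^2f(u_0)\succeq\frac{\nabla^2f(u_0)}{c\sqrt\nu}\succeq\frac{H_k}{c\sqrt\nu}-N^2I .$$
Using $P_k\succeq I$ and $E_k\preceq H_k$, we get
$$\nabla^2\Psi_k(w)\succeq P_k+\frac{\nabla^2f(u_0)}{4N^2}\succeq\frac{Q_k}{4c\sqrt\nu}.$$

For the upper bound, note that (3.11) gives $H_k\preceq4N^2Q_k$. By (3.16), $\nabla^2f(u_0)\preceq O(N^2\sqrt\nu)Q_k$.

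For $1\le i<J$, we have $u_i=\lambda u_0+(1-\lambda)u_{i+1}$ with $\lambda=\theta/(t_{i+1}-t_0)\ge1/J$. Let $\Gamma_i$ be the corresponding quantity $\Gamma$ of Lemma 2.2. It is unchanged if $f$ is replaced by the nonnegative convex function $D(\cdot,\hat u_{i+1})$. It is therefore at most the maximum of that function on the segment from $x_k$ to $u_{i+1}$, which contains $u_0$. By (3.4),
$$\omega_i\Gamma_i\le2\omega_{i+1}\big[D(x_k,\hat u_{i+1})+D(u_{i+1},\hat u_{i+1})\big]\le4S_k(\hat w)+2\Delta\le44G .$$
By (3.2), $(\kappa^2G)^{1/3}\le N^2\nu^{1/3}$. Since $\omega_i\Gamma_i^{1/3}\le(\omega_i\Gamma_i)^{1/3}$, Lemma 2.2 gives
$$\omega_i\nabla^2f(u_i)\preceq O(J^2N^2\sqrt\nu)\,Q_k .\tag{3.17}$$

For $i=J$ we use the Lipschitz condition directly. We have $\|u_J-y_k\|\le\|w-z_k\|+6=O(\sqrt\nu)$ and $\omega_J\kappa\le1$, so (3.17) holds in this case too. Multiplying by $t_i^2\le J^2/B^2$ and summing over $i$ shows that $\nabla^2\Psi_k(w)\preceq\beta Q_k$.

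Lemma 3.4 now applies. The logarithms of $\|Q_k\|$, $N$ and $1/\tau$ are $O(J)$, so the prescribed number of steps suffices. This proves the claim.

Taking $\hat w$ to be the minimizer of $\Psi_k$ shows that the procedure terminates. Having obtained its output, we may take $\hat w=z_{k+1}$ in (3.15). This shows that the last value of $\nu$ is at most $2(1+B(S_k+G_k))$. A run costs $\tilde O((N/B)\nu)$ gradient evaluations, and summing over the runs proves the lemma. □

It remains to show that $z_k$ is, on average, a good starting point. The reason is that its trial points lie on the previous search line, shifted forward by at most one position.

**Lemma 3.6.** In each phase, $\sum_kG_k=O(J^2)$.

**Proof.** Let
$$W_k=\sum_i\omega_i\big[f(x_k+t_i(z_k-x_k))-f(x_k)\big].$$
Since $\nabla^2\Psi_k\succeq I$, we have $\Psi_k(z_{k+1})-\min\Psi_k\le\tau^2$. Together with (3.8), this gives
$$G_k\le W_k+f(x_k)-f(x_{k+1})+\tau^2 .\tag{3.18}$$

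Clearly $W_0=0$. To bound $W_{k+1}$, let $s_i=\bar\theta+t_i(1-\bar\theta)$. Then $s_i\le(i+1)\theta$ for $0\le i\le J$, and Taylor's formula gives
$$W_{k+1}=\sum_i\omega_i\big[\phi_k(s_i)-\phi_k(\bar\theta)\big]=(1-\bar\theta)\,\bar\theta\phi_k'(\bar\theta)+\sum_i\omega_i\int_{\bar\theta}^{s_i}(s_i-s)\phi_k''(s)\,ds .$$
In the first term,
$$\bar\theta\phi_k'(\bar\theta)=f(x_{k+1})-f(x_k)+d_k(\bar\theta),\qquad d_k(\bar\theta)\le d_k(\theta)\le12S_k .$$
In the integrals, $s_i-s\le2Js$, so by (3.6) the $i$th integral is at most $2Jd_k((i+1)\theta)$. By (3.4),
$$\sum_{i<J}\omega_i\,d_k((i+1)\theta)\le4S_k .$$
For the last index, $\phi_k''\le36\bar L$ on $[0,1]$, so $\omega_Jd_k((J+1)\theta)\le18\bar L2^{-J}\le\tau$ by (2.1). Hence
$$W_{k+1}\le(1-\bar\theta)\big(f(x_{k+1})-f(x_k)\big)+O(J)(S_k+\tau).$$
Substitute this in (3.18) and sum over $k$. The differences of function values telescope, and Lemma 3.1 bounds what remains. □

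### 3.5 The Number of Rounds

**Theorem 3.1.** Suppose that Assumptions 2.1 hold, and let $T\in[\kappa^{2/7},\kappa^{3/10}]$. With probability at least $1-\eta$, the $J$ phases of Algorithm 3.2 return an $\epsilon$-solution using
$$\tilde O(T)\ \text{gradients and}\ \ \tilde O\big(T+n\kappa^3/T^{10}\big)\ \text{Hessian-vector products, in}\ \tilde O(T)\ \text{batches.}$$
With $p\le n$ processors, $m=n/p$, and a suitable choice of $T$, the number of rounds is
$$\tilde O\big(m+m^{1/11}\kappa^{3/11}+\kappa^{2/7}\big).\tag{3.19}$$

**Proof.** Correctness was shown in Section 3.2. By Lemmas 3.1, 3.5 and 3.6, the number of gradients in one phase is
$$\tilde O\Big(\frac NB\Big(\bar k+B\sum_k(S_k+G_k)\Big)\Big)=\tilde O(N)=\tilde O(T).$$
Since $\bar k=\tilde O(T)$ and $\kappa^3/T^{10}\ge1$, Lemmas 3.2 and 3.3 give the stated numbers of products and batches.

A batch of $b$ evaluations takes at most $1+b/p$ rounds. The total number of rounds is therefore $\tilde O(T+m\kappa^3/T^{10})$. Choosing $T$ to be the point of $[\kappa^{2/7},\kappa^{3/10}]$ nearest to $(m\kappa^3)^{1/11}$ gives (3.19). □

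If $f$ is uniformly convex, with $\nabla^2f\succeq\mu I$, then one application of Theorem 3.1 with $\epsilon=\mu R^2/8$ halves the distance bound $R$. Thus (3.19) also bounds the number of rounds per halving, with $\kappa=\max\{1,8MR/\mu\}$.

The analysis also covers the deterministic variant that takes $E_k=H_k$ and $K_k=0$. That variant uses $\tilde O(T+m\kappa^2/T^6)$ rounds. With $T=\min\{(m\kappa^2)^{1/7},\kappa^{1/3}\}$ it recovers, up to logarithms, the bound (1.2) of Zhang et al. [2026]. The improvement in (3.19) comes from finding the large directions at random and keeping them.

## 4. Limits on the Speedup

We now ask how much could be gained by any other choice of points, directions or updates. The lower bounds concern large problems that may be ill-conditioned. In this section $c>0$ and $C$ denote absolute constants, and the starting point is $0$.

**Assumptions 4.1.** For a sufficiently large $C$,
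$$\kappa\ge C,\qquad n\ge C\kappa\log n,\qquad1\le p\le n,\qquad LR^2/\epsilon\ge Cn^6 .$$

These conditions allow $n$ and $LR^2/\epsilon$ to be polynomial in $\kappa$. For fixed $\eta$, the factors hidden in Theorem 3.1 are then powers of $\log\kappa$.

### 4.1 Arbitrary Methods

The following bound combines two known obstructions. For the term $m$ we give a short proof based on the Wishart conditioning argument of Braverman et al. [2020].

**Theorem 4.1.** Suppose that Assumptions 4.1 hold. A randomized method that returns an $\epsilon$-solution with probability at least $\frac12$, on every problem satisfying Assumptions 2.1, needs at least $c(m+\kappa^{2/7})$ rounds in the worst case.

**Proof.** Dorn [2026, Proposition 3.1], sharpening a result of Garg et al. [2021], proves the following. If $n\ge Ct^3\log(2tp)$, there is a distribution of smooth convex functions on $\mathbf R^n$ with a minimizer of norm one, Hessian norm $O(t^2)$, and Hessian Lipschitz constant $O(t^{7/2})$. On this distribution, every method that makes $t-1$ rounds of $p$ queries has error at least $4$ with probability at least $\frac34$, even if each query returns the full Hessian. Taking $t$ of order $\kappa^{2/7}$ and rescaling gives the term $\kappa^{2/7}$.

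For the term $m$, let $\varphi(x)=\frac12x^TWx-e_1^Tx$, where $W$ is an $n\times n$ Wishart matrix with $n+1$ degrees of freedom. One round reveals at most $2p$ products with $W$. Count the output as one more product, and suppose that there are $t\le n/100$ products in all. We may fix the random choices of the method and assume that its vectors $v_1,\dots,v_t$ are orthonormal.

Let $x^{(s)}$ minimize $\varphi$ on the span of $v_1,\dots,v_s$, and let $r_s=e_1-Wx^{(s)}$. Let $W_s$ be the Schur complement of $W$ on the orthogonal complement of that span. Given the first $s$ products, $W_s$ is Wishart of order $d=n-s$ with $d+1$ degrees of freedom. This follows by induction from the following standard fact (Muirhead [1982, Theorem 3.2.10]). For a fixed unit vector $v=v_{s+1}$,
$$W_sv=\chi v+\sqrt\chi\,g,$$
where $\chi\sim\chi^2_{d+1}$, the vector $g$ is standard normal in the remaining $d-1$ dimensions, and the next Schur complement is Wishart with $d$ degrees of freedom. These three are independent.

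Put $\rho=v^Tr_s$. One step of Gaussian elimination gives
$$\varphi(x^{(s+1)})=\varphi(x^{(s)})-\frac{\rho^2}{2\chi},\qquad r_{s+1}=r_s-\rho v-\frac{\rho g}{\sqrt\chi}.$$
Since $\mathbf E\,\chi^{-1}=1/(d-1)$, we have $\mathbf E\|r_{s+1}\|^2=\mathbf E\|r_s\|^2=1$. Hence
$$\mathbf E[-2\varphi(x^{(t)})]\le\frac t{n-t}\le\frac1{99}.$$
So $\varphi(x^{(t)})\ge-\frac1{20}$ except with probability $10/99$.

Each $1/(W^{-1})_{ii}$ has the distribution $\chi^2_2$. Thus $\min\varphi=-\frac12(W^{-1})_{11}\le-\frac1{10}$ except with probability $e^{-5/2}$. Likewise $\|W^{-1}e_1\|\le\operatorname{tr}W^{-1}\le100n^2$ except with probability $1/200$. By Markov's inequality, $\|W\|\le\operatorname{tr}W\le200n^2$ except with probability $1/100$.

With probability greater than $\frac34$, all four inequalities hold. The function $40\epsilon\,\varphi(100n^2x/R)$ then satisfies Assumptions 2.1, and the output has error at least $2\epsilon$. So $cn/p$ rounds are necessary. □

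The ratio of $m^{1/11}\kappa^{3/11}$ to $\max\{m,\kappa^{2/7}\}$ is at most one unless $\kappa^{1/7}<m<\kappa^{3/10}$. Its largest value is $\kappa^{1/77}$, at $m=\kappa^{2/7}$.

### 4.2 Deterministic Methods

The exponent in the next theorem is the one found by Zhang et al. [2026] for lazy methods, and the proof belongs to the family of chain constructions used there and by Arjevani, Shamir, and Shiff [2019]. Here, however, the method receives second-order information at $p$ points in every round, and its queries may eventually span the whole space. We therefore make each new chain vector exactly orthogonal to recent queries and only approximately orthogonal to older ones.

**Theorem 4.2.** Suppose that Assumptions 4.1 hold. A deterministic method that returns an $\epsilon$-solution on every problem satisfying Assumptions 2.1 needs at least $c(m+m^{1/7}\kappa^{2/7})$ rounds in the worst case.

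**Proof.** Let $c_2>0$ be a small absolute constant. By Theorem 4.1, it suffices to consider $8\le m\le c_2\kappa^{1/3}$. Put
$$\ell=\lfloor m/8\rfloor,\qquad s=\big\lfloor(c_2^3\kappa/\ell^3)^{2/7}\big\rfloor\ge1 .$$
We show that $s(\ell+1)-1$ rounds do not suffice. This proves the theorem, since $s(\ell+1)\ge cm^{1/7}\kappa^{2/7}$.

*The function.* Let $v_{j,i}$, for $1\le j\le s$ and $0\le i\le\ell$, be orthonormal vectors to be chosen below. Write $x_{j,i}=v_{j,i}^Tx$, and let $x_{0,\ell}$ denote the constant $a=4s\sqrt\ell$. Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t-1$ for $t\ge2$. Define
$$g_j(x)=\frac{x_{j-1,\ell}-x_{j,0}}{\sqrt\ell}+\Big(1+\sum_{i=1}^\ell(x_{j,i-1}-x_{j,i})^2\Big)^{1/2}-2,\qquad F(x)=\sum_{j=1}^s\psi(g_j(x)).$$
The function $F$ is convex and nonnegative. It vanishes at $x_*=a\sum v_{j,i}$, whose norm $r$ satisfies $4s\le r\le6s^{3/2}\ell$. By the Cauchy-Schwarz inequality, $g_j\ge(x_{j-1,\ell}-x_{j,\ell})/\sqrt\ell-2$. Since $\psi(t)\ge t-1$,
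$$x_{s,\ell}=0\quad\text{implies}\quad F(x)\ge s .\tag{4.1}$$

The derivatives of $g_j$ of orders one to three are bounded by absolute constants, and $g_j$ depends only on blocks $j-1$ and $j$. Hence the second and third derivatives of $F$ are $O(1)$, and $\|\nabla F\|\le c_3\sqrt s$ for an absolute constant $c_3\ge1$.

To make distant queries uninformative, put
$$U(x)=2c_3\sqrt s\,\big(\sqrt{r^2+\|x\|^2}-2r\big),\qquad\varphi=F+s\,\psi\big((U-F)/s\big).$$
The last expression is convex and nondecreasing in the pair $(F,U)$, so $\varphi$ is convex. Also $\varphi\ge F$ and $\varphi(x_*)=0$. The gradient of $U-F$ is $O(\sqrt s)$ and its next two derivatives are $O(1)$. By the chain rule, the second and third derivatives of $\varphi$ are $O(1)$.

Since $F(x)\le c_3\sqrt s(\|x\|+r)$, we have $U-F>2s$ when $\|x\|\ge7r$. Near such points $\varphi=U-s$, which does not depend on the $v_{j,i}$.

The rescaled function $(2\epsilon/s)\varphi(rx/R)$ has a minimizer at distance $R$. Its Hessian has Lipschitz constant $O(\epsilon s^{7/2}\ell^3/R^3)$ and norm $O(\epsilon s^2\ell^2/R^2)$. It therefore satisfies Assumptions 2.1 if $c_2$ is small enough. By (4.1), it suffices to arrange that the method, applied to $\varphi$, returns a point with $x_{s,\ell}=0$.

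*The choice of vectors.* Treat the output as a query in one additional round. Divide the rounds into $s$ stages, and index the rounds of stage $j$ by $(j,0),\dots,(j,\ell)$. After seeing the queries of round $(j,i)$, choose a unit vector $v_{j,i}$ with the following properties.

(a) It is orthogonal to the previously chosen vectors, and to all points and directions queried so far in stage $j$.

(b) It satisfies $|v_{j,i}^Tx|\le1/(8\sqrt\ell)$ for every point $x$ with $\|x\|\le7r$ queried in an earlier stage.

Condition (a) imposes at most $s(\ell+1)+2p(\ell+1)\le3n/4$ linear constraints. By concentration on the sphere, a random unit vector in the remaining subspace violates (b) for a given point with probability at most $2\exp(-cn/(\ell r^2))$. There are at most $n^2$ points, and $\ell r^2=O(s^3\ell^3)=O(\kappa)$. A suitable vector therefore exists by Assumptions 4.1.

*Consistency of the answers.* Consider a query $(x,u)$ of round $(j,i)$ with $\|x\|\le7r$. Whatever the later choices, (a) gives $x_{j,\ell}=0$, and (b) then gives
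$$g_{j'}(x)\le\tfrac14+\sqrt{17/16}-2<0\qquad\text{for all }j'>j .$$
These terms of $F$ vanish in a neighborhood of $x$.

By (a), both $x$ and $u$ are orthogonal to $v_{j,i},\dots,v_{j,\ell}$. The quadratic form in $g_j$ is tridiagonal. Hence $g_j(x)$, $\nabla g_j(x)$ and $\nabla^2g_j(x)u$ involve no vector after $v_{j,i}$. By the chain rule, the same is true of $\varphi(x)$, $\nabla\varphi(x)$ and $\nabla^2\varphi(x)u$.

Every query can thus be answered from the vectors already chosen, consistently with the final function. By (a), the output is orthogonal to $v_{s,\ell}$, as required. □

## 5. Summary and Directions for Future Research

In Section 3 we showed that a parallel method for smooth convex minimization need not keep re-evaluating the whole Hessian. It can measure only the directions in which the curvature exceeds its current metric, and convexity allows a fraction of that information to be retained throughout a phase. With exact derivatives, this gives $\tilde O(\kappa^{3/10})$ rounds with $\tilde O(n+\kappa^{3/10})$ evaluations in total, and the bound (3.19) for every $p\le n$.

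In Section 4 we showed that, under Assumptions 4.1, the choice of directions matters by a polynomial factor. Unit directions, conjugate directions, directions built from recent steps, and all other deterministic choices are subject to the lazy Newton bound (1.2). Random directions are not.

We have not determined the randomized complexity completely. For $\kappa^{1/7}<m<\kappa^{3/10}$, Theorems 3.1 and 4.1 differ by a factor of up to $\kappa^{1/77}$, apart from logarithms. Whether $\tilde O(m+\kappa^{2/7})$ rounds always suffice remains open.

Our results also do not analyze the BFGS-based algorithm of Byrd, Schnabel, and Shultz [1988] itself, and we have made no computational tests. The constants and logarithmic factors in Algorithm 3.2 were chosen for the proof. It would be useful to know whether the same savings can be obtained with finite difference products in floating point arithmetic, without prior knowledge of $M$ and $R$, and within a conventional multiple secant update.
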